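\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the exactness of the Almeida-Thouless line for negative moments of the Sherrington-Kirkpatrick partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

This note concerns the negative moments $\E Z_N^n$, $n<0$, of the partition function of the Sherrington-Kirkpatrick model \cite{sk} in a uniform positive magnetic field. We prove that there is a critical replica number $n_*$, with $-4<n_*\le-7/2$, such that the Almeida-Thouless line \cite{at} is the exact boundary of validity of the replica symmetric formula when $n_*\le n<0$, and is not when $n<n_*$. In particular, the line is exact for $\E Z_N^{-1}$, $\E Z_N^{-2}$ and $\E Z_N^{-3}$, but not for $\E Z_N^{-4}$. This determines how far, in the direction of negative $n$, Toninelli's instability theorem \cite{ton} can be improved to an equivalence.

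Let $A$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. For $\beta,h>0$ and $n<0$, set
\begin{equation}
H_N(x)=\frac{x\cdot Ax}{2\sqrt N},\quad
Z_N=\sum_{\sigma\in\{\pm1\}^N}e^{\beta H_N(\sigma)+\beta h\sum_i\sigma_i},\quad
\alpha_N=\frac1{nN}\ln\E Z_N^n .
\end{equation}
The diagonal of $A$ affects $\alpha_N$ only by $O(1/N)$. The quenched pressure corresponds to $n\to0$, while $n<0$ probes samples whose partition function is exponentially smaller than usual.

We write $t=\tanh y$ and $s=1-t^2$, and denote by $d\mu(z)$ the standard Gaussian measure. The replica symmetric value of $\alpha_N$ is
\begin{equation}\label{rs}
\bar\alpha=\ln2+\frac{\beta^2}4\big[(1-\bar q)^2-n\bar q^2\big]
+\frac1n\ln\int d\mu(z)\cosh^n(\beta h+\beta z\sqrt{\bar q}),
\end{equation}
where
\begin{equation}\label{qbar}
\bar q=\av{t^2},\qquad
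\av{\varphi}=\frac{\int d\mu(z)\,\varphi(y)\cosh^ny}{\int d\mu(z)\cosh^ny},
\qquad y=\beta h+\beta z\sqrt{\bar q}.
\end{equation}
We check below that $\bar q\in(0,1)$ is unique and minimizes (\ref{rs}). Define
\begin{equation}
\Lambda=\beta^2\av{s^2},\qquad \theta=\frac{\av{s^2t^2}}{\av{s^2}} .
\end{equation}
The Almeida-Thouless line at replica number $n$ is the curve $\Lambda=1$, and its stable side is $\Lambda<1$. We say that replica symmetry \emph{holds} if $\alpha_N\to\bar\alpha$ as $N\to\infty$, and that it is \emph{broken} if $\limsup\alpha_N<\bar\alpha$.

In the quenched case, Toninelli \cite{ton} deduced from Guerra's bound \cite{guerra} that replica symmetry is broken for $\Lambda>1$. The converse was proved by Lopatto \cite{lop}, after work of Talagrand \cite{book} and of Jagannath and Tobasco \cite{jt}. The converse is known to fail for modified Hamiltonians, namely with a $p$-spin term \cite{ms} or a quartic correction \cite{bs}. For nonzero $n$, the replica analysis can be found in \cite{kondor,dfm,pr}. Talagrand \cite{tal} computed $\lim\alpha_N$ for $n\ge0$, and Pei \cite{pei} has studied the Almeida-Thouless threshold for $0<n<1$ in zero field.

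Our results are the following. Throughout, $n<0$ and $\beta,h>0$.

\begin{itemize}
\item[(A)] \emph{Replica symmetry is broken if $\Lambda>1$. At a point with $\Lambda=1$, it holds if $\theta\le1/3$. If $\Lambda=1$ and $\theta>1/3$, it is broken on a neighborhood of $(\beta,h)$, which contains a nonempty open set where $\Lambda<1$.}

\item[(B)] \emph{There is $n_*\in(-4,-7/2]$ with these properties. For $n_*\le n<0$, replica symmetry holds if and only if $\Lambda\le1$. For every $n<n_*$, the line $\Lambda=1$ has points with $\theta>1/3$, so replica symmetry is broken on a nonempty open part of the stable side. For $n\le-4$, one has $\theta>1/3$ at all points of the line with $\beta\ge\beta_0$, where $\beta_0$ does not depend on $n$.}

\item[(C)] \emph{For every $\delta>0$ and all sufficiently negative $n$, replica symmetry is broken at some point with $\Lambda<\delta$.}
\end{itemize}

We do not compute $\lim\alpha_N$ in the broken phase. In replica language, $2\theta/(1-\theta)$ is the breaking point of the solution that bifurcates from the line, and $\theta>1/3$ means that it exceeds $1$. This is the familiar signal of a discontinuous transition in other models \cite{gks,hr}.

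The proof has three parts. We first reduce the problem to the sign of Toninelli's function $K$. We then determine that sign, which gives (A)--(C). The lower bound on $\alpha_N$ needed for the reduction is proved last.

\medskip

We begin with the uniqueness of $\bar q$. Let $\av{\cdot}_q$ be the average in (\ref{qbar}) with an arbitrary $q\in(0,1]$ in place of $\bar q$, and let $v=\beta^2q$. The variable $x=|y|/\sqrt v$ has density proportional to
\[
\cosh^n(x\sqrt v)\,\cosh(\beta hx/\sqrt v)\,e^{-x^2/2}.
\]
Raising $v$ multiplies this by a decreasing function of $x$, so $x$ decreases stochastically. Moreover, $\tanh^2(x\sqrt v)/v$ increases in $x$ and strictly decreases in $v$. Hence $\av{t^2}_q/q$ strictly decreases, from $+\infty$ to a value below $1$. Thus $\bar q$ is unique, and therefore continuous in $(\beta,h)$. It minimizes (\ref{rs}), whose derivative at $q$ is $\frac{\beta^2}2(1-n)(q-\av{t^2}_q)$.

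Next we need Guerra's bound for the trial order parameter of \cite{ton}. For $0<m\le1$ and $\bar q\le q\le1$, it reads $\alpha_N\le\bar\alpha(m,q)$, where
\begin{align}
\bar\alpha(m,q)={}&\ln2+\frac{\beta^2}4\big[(1-q)^2-m(q^2-\bar q^2)-n\bar q^2\big]\nonumber\\
&+\frac1n\ln\int d\mu(z)\Big[\int d\mu(z')\cosh^m\big(\beta h+\beta z\sqrt{\bar q}+\beta z'\sqrt{q-\bar q}\big)\Big]^{n/m}.
\end{align}
We recall the interpolation of \cite{guerra,tal}, to show that $n<0$ is allowed. Let $Z_\tau$ be the partition function in which $H_N(\sigma)$ is replaced by
\[
\sqrt\tau H_N(\sigma)+\sqrt{1-\tau}\sum_i\big(z_i\sqrt{\bar q}+z_i'\sqrt{q-\bar q}\big)\sigma_i ,
\]
with $z_i,z_i'$ independent standard Gaussians. Let $\E'$ integrate $z'$ only, and put $\phi(\tau)=(nN)^{-1}\ln\E(\E'Z_\tau^m)^{n/m}$. Gaussian integration by parts gives
\begin{align*}
\phi'(\tau)={}&\frac{\beta^2}4\big[(1-q)^2-m(q^2-\bar q^2)-n\bar q^2\big]\\
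&-\frac{\beta^2}4\big[(1-m)\,\E_1(q_{12}-q)^2+(m-n)\,\E_0(q_{12}-\bar q)^2\big].
\end{align*}
Here $q_{12}$ is the overlap of two Gibbs samples, and $\E_0,\E_1$ are probability averages. In both, $(A,z)$ is tilted by $(\E'Z_\tau^m)^{n/m}$ and then $z'$ is tilted by $Z_\tau^m$. The two samples share $z'$ under $\E_1$, and use conditionally independent copies of it under $\E_0$. Since $n<m\le1$, the second line is nonpositive, and integration in $\tau$ proves the bound.

Following \cite{ton}, we note that $\bar\alpha(1,q)=\bar\alpha$ and define $K(q)=\partial_m\bar\alpha(m,q)|_{m=1}$. The reduction announced above is
\begin{equation}\label{crit}
\begin{array}{ll}
K(q)>0\ \text{for some }q\in[\bar q,1]&\Longrightarrow\ \text{replica symmetry is broken},\\[2pt]
K(q)\le0\ \text{for all }q\in[\bar q,1]&\Longrightarrow\ \text{replica symmetry holds}.
\end{array}
\end{equation}
The first implication follows by taking $m$ slightly below $1$. The second is the lower bound that we postpone. For the quenched version of this criterion, see \cite{book,jt}.

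To compute $K$, let $W$ be a centered Gaussian variable of variance $\lambda$, and put
\[
T_\lambda\varphi(y)=e^{-\lambda/2}\,\frac{\E[\varphi(y+W)\cosh(y+W)]}{\cosh y}.
\]
This is the Markov semigroup with generator $\mathcal L=\frac12\partial_y^2+t\,\partial_y$. With $\lambda=\beta^2(q-\bar q)$, differentiation in $m$ yields
\begin{equation}\label{K0}
K(q)=-\frac{\beta^2}4(q^2-\bar q^2)-\frac\lambda2+\av{T_\lambda\ln\cosh-\ln\cosh}.
\end{equation}
One has $\mathcal L\ln\cosh=(1+t^2)/2$, $\mathcal Lt^2=s^2$ and $\mathcal Ls^2=2s^2(3t^2-1)$. Therefore
\begin{equation}\label{K1}
K'(q)=\frac{\beta^2}2\big(\av{T_\lambda t^2}-q\big),\qquad
K''(q)=\frac{\beta^2}2\big(\beta^2\av{T_\lambda s^2}-1\big),
\end{equation}
and
\begin{equation}\label{K3}
K(\bar q)=K'(\bar q)=0,\quad K''(\bar q)=\frac{\beta^2}2(\Lambda-1),\quad
K'''(\bar q)=\beta^4\Lambda(3\theta-1).
\end{equation}
So $K$ takes positive values if $\Lambda>1$, and also if $\Lambda=1$ and $\theta>1/3$. By continuity, it then does so at all nearby $(\beta,h)$.

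\medskip

We turn to the global sign of $K$. It is convenient to use the parameters
\[
k=-n>0,\qquad v=\beta^2\bar q,\qquad c=\beta h/v .
\]
Under $\av\cdot$, the density of $|y|$ on $(0,\infty)$ is proportional to
\begin{equation}
w(y)=\frac{\cosh cy}{\cosh^ky}\,e^{-y^2/2v}.
\end{equation}
Every pair $c,v>0$ comes from exactly one $(\beta,h)$, recovered continuously through $\bar q=\av{t^2}$, $\beta^2=v/\bar q$ and $h=cv/\beta$. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $s^2w$, and let $r=t^2/s^2$. Then
\begin{equation}
\Lambda=v/\nu(r),\qquad\theta=\nu(t^2).
\end{equation}
Raising $c$ or $v$, or lowering $k$, multiplies $w$ by a strictly increasing function. It therefore strictly increases $\av{t^2}$, $\nu(r)$ and $\theta$.

For $k=c=0$, the Gaussian Poincar\'e inequality gives $\av{t^2}\le v\av{s^2}$. Hence $\nu(r)<v$ for $k>0$ and $c=0$, while $\nu(r)\to\infty$ as $c\to\infty$. It follows that there is a unique $c(k,v)>0$ at which $\Lambda=1$, and
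\begin{equation}\label{side}
\Lambda<1\iff c>c(k,v).
\end{equation}
In particular, every neighborhood of a point of the line meets the open set $\Lambda<1$. The function $c(k,v)$ is continuous, and strictly increasing in $k$. We denote by $\Theta(k,v)$ the value of $\theta$ at $c=c(k,v)$.

We shall twice use a form of the classical cut criterion \cite{kn}. Call a function unimodal if it is first nondecreasing and then nonincreasing, where either part may be absent. Let $\pi_0,\pi_1$ be probability laws for a variable $x\in(0,1)$, with positive continuous densities and with $d\pi_1/d\pi_0$ unimodal. If $\psi$ is convex and strictly increasing on $[0,1)$, and integrable for both laws, then
\begin{equation}\label{cut}
\pi_1(x)\le\pi_0(x)\ \Longrightarrow\ \pi_1(\psi)\le\pi_0(\psi),
\end{equation}
and the same is true with both inequalities strict. Indeed, if $\pi_1\ne\pi_0$, the set where $d\pi_1/d\pi_0>1$ is an interval with endpoints $x_1<x_2$. We have $x_2<1$, since otherwise $\int(x-x_1)\,d(\pi_1-\pi_0)>0$. The affine function $\ell$ that agrees with $\psi$ at $x_1$ and $x_2$ has positive slope, and $(\psi-\ell)(d\pi_1/d\pi_0-1)\le0$ everywhere. Integrating against $\pi_0$ proves the claim.

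The first application compares the law of $t$ under $\nu$ with the uniform law on $(0,1)$. The density of $t$ is proportional to $sw$, and
\begin{equation}\label{uni}
\frac{\partial_y\ln(sw)}{\tanh y}=c\,\frac{\tanh cy}{\tanh y}-(k+2)-\frac y{v\tanh y}.
\end{equation}
For $c\le1$ this is negative, so the density decreases and $\theta<1/3$. For $c\ge1$, the ratio $\tanh(cy)/\tanh y$ is nonincreasing, because its logarithmic derivative is $2c/\sinh2cy-2/\sinh2y\le0$. Then (\ref{uni}) is decreasing. In both cases the density is unimodal. Applying (\ref{cut}) with $x=t^2$ and $\psi(x)=x^j$, we obtain
\begin{equation}
\theta\le\frac13\ \Longrightarrow\ \nu(t^{2j})\le\frac1{2j+1}\quad\text{for all integers }j\ge0 .
\end{equation}
Now $T_\lambda s^2/s^2=e^{-\lambda/2}\,\E(\cosh W+t\sinh W)^{-3}$. We expand in powers of $t\tanh W$; the odd terms vanish by the symmetry of $W$. For $\theta\le1/3$, this gives
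\begin{align}
\frac{\av{T_\lambda s^2}}{\av{s^2}}
&=e^{-\lambda/2}\,\E\Big[\cosh^{-3}W\sum_{j\ge0}(j+1)(2j+1)\,\nu(t^{2j})\tanh^{2j}W\Big]\nonumber\\
&\le e^{-\lambda/2}\,\E\big[\cosh^{-3}W\,(1-\tanh^2W)^{-2}\big]
=e^{-\lambda/2}\,\E\cosh W=1.\label{key}
\end{align}
If also $\Lambda=1$, then $K''\le0$ on $[\bar q,1]$ by (\ref{K1}), and so $K\le0$. With (\ref{crit}) and (\ref{K3}), this proves (A).

The idea of comparing $\av{T_\lambda s^2}$ with $\av{s^2}$ is taken from \cite{lop}. The argument there produces an extra factor $e^{-\lambda/2}$, which forces $\theta\le1/4$. By contrast, (\ref{key}) covers the whole range in which the comparison is true.

\medskip

To prove (B), observe that $T_\lambda s^2=e^{-\lambda/2}\cosh^{-1}(y)\,\E\cosh^{-3}(y+W)$ is even and decreases in $|y|$, since Gaussian convolution preserves these properties. Hence
\[
\beta^2\av{T_\lambda s^2}=v\,\av{T_\lambda s^2}/\av{t^2}
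\]
decreases in $c$ at fixed $k,v,\lambda$. If $\Theta(k,v)\le1/3$, then (\ref{key}) shows that this quantity is at most $1$ for all $c\ge c(k,v)$ and all $\lambda$. Thus $K\le0$ for all these $c$. By (\ref{side}) and (A), replica symmetry holds on the whole set $\Lambda\le1$ exactly when $k$ lies outside the open set
\begin{equation}
\mathcal E=\{k>0:\ \Theta(k,v)>1/3\ \text{for some }v>0\}.
\end{equation}
We show that $\mathcal E$ is a half-line containing $4$ but not $7/2$.

Suppose that $\Theta(k,v)>1/3$ and $k'>k$. Put $c=c(k,v)$ and $c'=c(k',v)$, and let $\nu,\nu'$ be the corresponding measures. By the discussion of (\ref{uni}), we have $c'>c>1$. Moreover,
\[
\frac1{\tanh y}\,\partial_y\ln\frac{d\nu'}{d\nu}
=\int_c^{c'}\frac{\tanh ay}{\tanh y}\Big(1+\frac{2ay}{\sinh2ay}\Big)\,da-(k'-k).
\]
The right side decreases in $y$, so $d\nu'/d\nu$ is unimodal. The function $r=x/(1-x)^2$ is convex and strictly increasing in $x=t^2$, and $\nu'(r)=\nu(r)=v$. The strict form of (\ref{cut}) therefore excludes $\nu'(t^2)<\nu(t^2)$. We have shown that
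\begin{equation}\label{mono}
\Theta(k,v)>1/3,\quad k'>k\ \Longrightarrow\ \Theta(k',v)>1/3 .
\end{equation}

Two formulas will locate the endpoint of $\mathcal E$. For $a>c$, let $J_a=\int_0^\infty\cosh(cy)\cosh^{-a}y\,dy$. Two integrations by parts give $c^2J_a=a^2J_a-a(a+1)J_{a+2}$. Taking $a=k+4$, and recalling that $\theta$ increases with $v$, we get
\begin{equation}\label{thinf}
\theta\le\lim_{v\to\infty}\theta=1-\frac{J_{k+6}}{J_{k+4}}=\frac{k+4+c^2}{(k+4)(k+5)},\qquad c<k+4 .
\end{equation}
Next, write $c=k+\varepsilon$ and $p=(1+t)/2=e^y/(2\cosh y)$. Unfolding the integrals to the whole real line gives
\begin{equation}\label{ratio}
\nu(r)=\frac{\int_{\mathbb R}t^2p^k\,e^{\varepsilon y-y^2/2v}\,dy}{\int_{\mathbb R}s^2p^k\,e^{\varepsilon y-y^2/2v}\,dy}.
\end{equation}

Take first $k=4$ and $\varepsilon=v^{-1/2}$. The numerator of (\ref{ratio}) is at most $\sqrt{2\pi ev}$, and the denominator has a positive limit as $v\to\infty$. So $\nu(r)<v$ for large $v$, which means that $c(4,v)>4+v^{-1/2}$. For $c\in[4,5]$ we have $\cosh(cy)\cosh^{-8}y=O(e^{-3y})$, so the limit in (\ref{thinf}) is approached with a uniform error $O(1/v)$. Since $\theta$ increases with $c$,
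\[
\Theta(4,v)\ge\frac{8+(4+v^{-1/2})^2}{72}-O(1/v)=\frac13+\frac1{9\sqrt v}-O(1/v).
\]
Thus $\Theta(4,v)>1/3$ for all $v\ge v_0$, and by (\ref{mono}) the same $v_0$ serves for every $k\ge4$. On the line, the inequality $s^{-2}\le1+2r$ gives $\beta^2=\nu(s^{-2})\le1+2v$. The last assertion of (B) follows, with $\beta_0^2=1+2v_0$.

Take now $k=7/2$, and suppose that $\Theta(k,v)>1/3$ for some $v$. Jensen's inequality gives $v=\nu(r)>3/4$. At $c=3.7$, the bound in (\ref{thinf}) equals $21.19/63.75<1/3$, so $c(k,v)>3.7$. Consequently the ratio (\ref{ratio}) with $\varepsilon=1/5$ is smaller than $v$. We show that this is impossible.

For the denominator, drop the Gaussian factor and use $s^2dy=8p(1-p)\,dp$ and $e^{2y}=p/(1-p)$. Under the law $\mathrm{Beta}(11/2,2)$, the mean of $p/(1-p)$ is $11/2$. By Jensen's inequality, the denominator is at most
\[
8\int_0^1p^{9/2}(1-p)\Big(\frac p{1-p}\Big)^{1/10}dp\le\frac{8\,(11/2)^{1/10}}{(11/2)(13/2)}<0.27 .
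\]
For the numerator, let $G(y)=t^2p^{7/2}e^{y/5}$. Direct evaluation gives
\[
G(3/4)=0.231\ldots,\qquad G(1)=0.454\ldots,\qquad G(2)=1.301\ldots
\]
On $(0,1]$ we have $(\ln G)'\ge4/\sinh2y\ge1/y$, so $G(y)\ge0.3\,y$ on $[3/4,1]$. Since $\ln G$ is concave on $(0,\infty)$ and $G(2)>eG(1)$, we have $G(y)\ge G(1)e^{y-1}\ge0.45\,y$ on $[1,2]$. For $y\ge2$,
\[
G(y)\ge G(2)e^{(y-2)/5}\ge G(2)e^{3/5}y/5\ge0.45\,y .
\]
As $v>3/4$, the numerator is therefore at least
\[
v\big(0.3\,e^{-9/(32v)}+0.15\,e^{-1/(2v)}\big)\ge v\big(0.3\,e^{-3/8}+0.15\,e^{-2/3}\big)>0.28\,v .
\]
The ratio thus exceeds $v$, a contradiction. Hence $\mathcal E=(k_*,\infty)$ with $7/2\le k_*<4$, and (B) holds with $n_*=-k_*$.

\medskip

For (C), define the binary entropy by $S(\tanh y)=\ln(2\cosh y)-y\tanh y$ and $S(\pm1)=0$. Inserting $\ln(2\cosh y)\ge yt$ and $T_\lambda(yt)=yt+\lambda$ into (\ref{K0}), we find
\[
K(1)\ge\frac{\beta^2}4(1-\bar q)^2-\av{S(t)} .
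\]
Choose $a\in(0,1)$ with $S(a)<\delta/8$, and set $v=\delta a^2/(2(1-a^2)^2)$ and $c=ka$. The density of $y$ is proportional to $\exp\{k(ay-\ln\cosh y)-y^2/2v\}$, so $t$ concentrates at $a$ as $k\to\infty$. Then $\bar q\to a^2$, $\Lambda\to\delta/2$ and $\liminf K(1)\ge\delta/8-S(a)>0$, which proves (C). In this limit the law of the local magnetization is a point mass, as in the modified model of \cite{bs}.

\medskip

It remains to prove the second implication in (\ref{crit}). Assume from now on that $K\le0$ on $[\bar q,1]$, so that $\Lambda\le1$ by (\ref{K3}). We know that $\alpha_N\le\bar\alpha$, and must show that $\liminf\alpha_N\ge\bar\alpha$.

We rely on a theorem of Chen, Panchenko and Subag \cite{cps}. Let $\pi$ be a probability measure on $[-1,1]$ with second moment $q_\pi$. For a probability measure $\zeta$ on $[q_\pi,1]$, with distribution function $\zeta(u)$, let $\Phi_\zeta$ solve
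\[
\partial_u\Phi_\zeta+\frac{\beta^2}2\big(\partial_y^2\Phi_\zeta+\zeta(u)(\partial_y\Phi_\zeta)^2\big)=0,\qquad\Phi_\zeta(1,y)=\ln(2\cosh y).
\]
Define
\[
\mathrm{TAP}(\pi)=\inf_\zeta\Big\{\int\inf_y\big(\Phi_\zeta(q_\pi,y)-ay\big)\,d\pi(a)-\frac{\beta^2}2\int_{q_\pi}^1u\,\zeta(u)\,du\Big\},
\]
and let $\pi_x$ be the empirical measure of the coordinates of $x$. By Theorem 1, inequality (2.16) and Remark 8 of \cite{cps}, for any $C,\delta>0$ and all large $N$, the following has probability at least $1-e^{-CN}$:
\begin{equation}\label{tap}
\ln Z_N\ge\beta H_N(x)+\beta h\sum_ix_i+N\,\mathrm{TAP}(\pi_x)-\delta N\quad\text{for all }x\in[-1,1]^N .
\end{equation}

We bound $\mathrm{TAP}$ from below, by a quantitative form of the generalized Plefka condition of \cite{cps}. Let $B$ be a Brownian motion, and let $a_u$ be the martingale that solves $da_u=\beta(1-a_u^2)\,dB_u$ with $a_{q_\pi}=a$. Put $X=y+\beta(B_1-B_{q_\pi})+\beta^2\int\zeta a_u\,du$, where all time integrals run over $[q_\pi,1]$. The control representation of $\Phi_\zeta$ \cite{ac} gives
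\[
\Phi_\zeta(q_\pi,y)\ge\E\ln(2\cosh X)-\frac{\beta^2}2\int\zeta\,\E a_u^2\,du .
\]
Now $\ln(2\cosh X)\ge a_1X+S(a_1)$, and It\^o's formula yields
\begin{align*}
\E a_1X&=ay+\beta^2\int\big(1-\E a_u^2+\zeta\,\E a_u^2\big)\,du,\\
\E S(a_1)&=S(a)-\frac{\beta^2}2\int(1-\E a_u^2)\,du .
\end{align*}
Let $a$ have law $\pi$, and set $K_\pi(q)=\frac{\beta^2}2\int_{q_\pi}^q(\E a_u^2-u)\,du$. Combining these relations with $\int(1-\zeta)K_\pi'\,du=\int K_\pi\,d\zeta$, we obtain
\begin{equation}\label{calT}
\mathrm{TAP}(\pi)\ge\mathcal T(\pi):=\int S\,d\pi+\frac{\beta^2}4(1-q_\pi)^2-\max_{[q_\pi,1]}K_\pi .
\end{equation}
The functional $\mathcal T$ is bounded and weakly continuous, because the equation for $a_u$ has a Lipschitz coefficient on $[-1,1]$. If $\bar\pi$ is the law of $t$ under $\av\cdot$, then $K_{\bar\pi}=K$. This follows from (\ref{K1}), since $\tanh$ maps the diffusion generated by $\beta^2\mathcal L$ to $a_u$. Under our assumption, the maximum in (\ref{calT}) therefore vanishes at $\bar\pi$.

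For a symmetric matrix $Q$, put
\[
\Psi(Q)=\max_{x\in[-1,1]^N}\Big\{\frac{\beta\,x\cdot Qx}{2\sqrt N}+\beta h\sum_ix_i+N\mathcal T(\pi_x)\Big\}.
\]
By (\ref{tap}), (\ref{calT}) and the Cauchy-Schwarz inequality,
\[
\E Z_N^n\le e^{k\delta N}\,\E e^{n\Psi(A)}+e^{-CN/2}\,(\E Z_N^{2n})^{1/2}.
\]
Keeping a single configuration in $Z_N$ gives $\E Z_N^{2n}\le e^{C_0N}$, and Jensen's inequality gives $\E e^{n\Psi(A)}\ge e^{-C_0N}$, with $C_0$ independent of $C$ and $N$. Taking $C$ large and $\delta$ small, we conclude that
\begin{equation}\label{red}
\alpha_N\ge\frac1{nN}\ln\E e^{n\Psi(A)}-o(1).
\end{equation}

To estimate the right side, we construct a trial vector $x$ while revealing $A$ one direction at a time. The Gaussian conditioning follows Bolthausen \cite{bolt}, and the use of martingale increments follows Montanari \cite{mont}. The exponential average is handled by the control formula of \cite{bd,borell}.

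The coordinates of $x$ come from a scalar martingale. For $0\le u\le\bar q$, let
\[
f(u,y)=\frac1n\ln\int d\mu(z)\cosh^n\big(y+\beta z\sqrt{\bar q-u}\big).
\]
With primes denoting derivatives in $y$, we have $\partial_uf+\frac{\beta^2}2(f''+nf'^2)=0$. All these derivatives are bounded, and $|f'|\le1$. Also $f''\ge0$, because $n<0$, the function $\cosh^n$ is log-concave, and Gaussian convolution preserves log-concavity. Define
\[
dY_u=n\beta^2M_u\,du+\beta\,dB_u,\quad Y_0=\beta h,\qquad M_u=f'(u,Y_u),\qquad\rho(u)=\E M_u^2 .
\]
By Girsanov's theorem, $Y_{\bar q}$ has law $\av\cdot$. Hence $M_{\bar q}$ has law $\bar\pi$, and $\rho(\bar q)=\bar q$. Along $Y$, It\^o's formula gives $dM=\beta f''dB$ and $df''=k\beta^2f''^2du+\beta f'''dB$. Consequently
\[
\rho'=\beta^2\,\E f''^2,\qquad\rho'(\bar q)=\Lambda\in(0,1],\qquad\rho''=\beta^4\,\E\big[f'''^2+2kf''^3\big]\ge0,
\]
with $\rho''>0$ near $\bar q$. It follows that $u<\rho(u)<\bar q$ for $0\le u<\bar q$. The sequence
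\[
u_0=0,\qquad u_{j+1}=\rho(u_j)
\]
therefore increases strictly to $\bar q$. We write $\delta_j=u_{j+1}-u_j$.

It\^o's formula and the martingale property also give
\begin{align*}
f(0,\beta h)&=\E\ln\cosh Y_{\bar q}-\frac{n\beta^2}2\int_0^{\bar q}\rho\,du,\\
\E M_{\bar q}Y_{\bar q}&=\beta\,\E M_{\bar q}(h+B_{\bar q})+n\beta^2\int_0^{\bar q}\rho\,du .
\end{align*}
Since $\ln(2\cosh Y_{\bar q})=S(M_{\bar q})+M_{\bar q}Y_{\bar q}$, formula (\ref{rs}) becomes
\begin{equation}\label{target}
\bar\alpha=\mathcal T(\bar\pi)+\beta\,\E M_{\bar q}(h+B_{\bar q})-\frac{k\beta^2}2\int_0^{\bar q}(\rho(u)-u)\,du .
\end{equation}

Fix an integer $L$. Let $(\mathbf B,\mathbf M)$ consist of $N$ independent copies of $(B,M)$, with Brownian filtration $(\mathcal F_u)$. Put $\Delta_0=\mathbf M_0$ and $\Delta_j=\mathbf M_{u_j}-\mathbf M_{u_{j-1}}$ for $1\le j\le L$. Martingale increments are orthogonal, and the coordinates of $\Delta_j$ have mean square $\delta_j$. By the law of large numbers, $\Delta_i\cdot\Delta_j/N\to\delta_j1_{i=j}$ in probability.

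Let $e_0,\ldots,e_L$ be the Gram-Schmidt orthonormalization of $\Delta_0,\ldots,\Delta_L$, with any measurable choice at degenerate steps. Then $e_j$ is $\mathcal F_{u_j}$-measurable, and by bounded convergence
\begin{equation}\label{gs}
N^{-1/2}\big|\Delta_j-\sqrt{N\delta_j}\,e_j\big|\to0\quad\text{in }L^2 .
\end{equation}
Set $P_0=I$ and $P_{j+1}=P_j-e_je_j^T$. For $\xi\in\mathbb R^N$, let
\[
D_j(\xi)=e_j(P_{j+1}\xi)^T+(P_{j+1}\xi)e_j^T+\sqrt2\,(e_j\cdot\xi)\,e_je_j^T .
\]
For fixed $e_0,\ldots,e_j$, orthogonal invariance shows that $P_jAP_j$ has the law of $D_j(\xi)+P_{j+1}AP_{j+1}$, where $\xi$ is an independent standard Gaussian vector. Hence the function
\[
V(Q,P)=\frac1n\ln\E_A\,e^{n\Psi(Q+PAP)}
\]
satisfies
\begin{equation}\label{rec}
V(Q,P_j)=\frac1n\ln\E_\xi\,e^{nV(Q+D_j(\xi),P_{j+1})}.
\end{equation}

Starting from $Q_0=0$, we define $\mathcal F_{u_j}$-measurable matrices $Q_j$ recursively. Given $\mathcal F_{u_j}$, let, for $u_j\le u\le u_{j+1}$ and $X\in\mathbb R^N$,
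\begin{align*}
F(X)&=V\big(Q_j+D_j(X/\sqrt{\delta_j}),P_{j+1}\big),\\
U(u,X)&=\frac1n\ln\E_\xi\,e^{nF(X+\xi\sqrt{u_{j+1}-u})}.
\end{align*}
Since $\|D_j(\xi)\|_{\rm op}\le\sqrt2|\xi|$, both functions are Lipschitz in $X$ with constant $\beta\sqrt{N/\delta_j}$. For $u<u_{j+1}$, the function $U$ is smooth and solves $\partial_uU+\frac12(\nabla^2U+n|\nabla U|^2)=0$, where $\nabla^2$ is the Laplacian. Let
\[
dX_u=b_u\,du+d\mathbf B_u,\qquad b_u=n\nabla U(u,X_u),\qquad X_{u_j}=0 .
\]
The drift is bounded, and locally Lipschitz before the final time, so there is a strong solution on $[u_j,u_{j+1}]$. Call its final value $X^j$, and put $Q_{j+1}=Q_j+D_j(X^j/\sqrt{\delta_j})$. Note that $\E|X^j|^2=O(N)$.

By It\^o's formula, $U(u,X_u)$ has drift $-|b_u|^2/2k$. By (\ref{rec}), it starts at $V(Q_j,P_j)$ and ends at $V(Q_{j+1},P_{j+1})$. Summing over $j$ gives
\begin{equation}\label{control}
\frac1n\ln\E e^{n\Psi(A)}=\E V(Q_{L+1},P_{L+1})+\frac1{2k}\,\E\int_0^{u_{L+1}}|b_u|^2\,du .
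\end{equation}

Our trial vector is $x=\mathbf M_{u_L}=\Delta_0+\cdots+\Delta_L$. Since $P_{L+1}x=0$,
\begin{equation}\label{trial}
V(Q_{L+1},P_{L+1})\ge\frac{\beta\,x\cdot Q_{L+1}x}{2\sqrt N}+\beta h\sum_ix_i+N\mathcal T(\pi_x).
\end{equation}
The definition of $D_j$ gives
\[
\frac{x\cdot Q_{L+1}x}{2\sqrt N}=\sum_{j=0}^L\frac{e_j\cdot x}{\sqrt{N\delta_j}}\Big(P_{j+1}x+\frac{e_j\cdot x}{\sqrt2}\,e_j\Big)\cdot X^j .
\]
By (\ref{gs}), the vector multiplying $X^j$ differs by $o(\sqrt N)$ in $L^2$ from
\[
g_j=x-\mathbf M_{u_j}+\Delta_j/\sqrt2 .
\]
We split $X^j$ into its Brownian part and its drift, and use that $g_j-x$ is $\mathcal F_{u_j}$-measurable. This gives
\begin{equation}\label{energy}
\E\,\frac{x\cdot Q_{L+1}x}{2\sqrt N}=N\,\E M_{u_L}B_{u_L}+\E\int_0^{u_{L+1}}\gamma_u\cdot b_u\,du+o(N),
\end{equation}
where, for $u_j\le u<u_{j+1}$,
\[
\gamma_u=\E[g_j\,|\,\mathcal F_u]=\mathbf M_{u\wedge u_L}-\mathbf M_{u_j}+\Delta_j/\sqrt2 .
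\]
By the orthogonality of martingale increments,
\[
\frac{\E|\gamma_u|^2}N=\rho(u\wedge u_L)-u_{j+1}+\frac{\delta_j}2\le\rho(u)-\frac{u_j+u_{j+1}}2 .
\]
Integrating, and recalling that $\rho(u)\ge u$, we get
\begin{equation}\label{cost}
\E\int_0^{u_{L+1}}|\gamma_u|^2\,du\le N\int_0^{\bar q}(\rho(u)-u)\,du .
\end{equation}

Finally, $\beta\gamma\cdot b+|b|^2/2k\ge-k\beta^2|\gamma|^2/2$, and $\pi_x$ converges in probability to the law $\pi^L$ of $M_{u_L}$. So (\ref{red}) and (\ref{control})--(\ref{cost}) yield
\[
\liminf_{N\to\infty}\alpha_N\ge\mathcal T(\pi^L)+\beta\,\E M_{u_L}(h+B_{u_L})-\frac{k\beta^2}2\int_0^{\bar q}(\rho(u)-u)\,du .
\]
As $L\to\infty$, we have $u_L\to\bar q$, and the right side tends to $\bar\alpha$ by (\ref{target}). This establishes (\ref{crit}), and with it the statements (A), (B) and (C).

\end{document}
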